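# Rank Moments That Determine Equi-Dependence Factor Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factor copulas are estimated and selected by matching rank moments, although different copulas can share these moments. This paper asks which moments exclude that possibility. We consider the multivariate versions of Spearman's rho and Spearman's footrule, which give two numbers in each dimension. They determine an equi-dependence linear factor copula among the copulas of all infinite exchangeable sequences, provided that the factor or the idiosyncratic term has a finite mean. Conversely, a smooth exchangeable factor copula with full conditional support and one increasing factor is determined by them only if it is linear with a single factor. For linear models with a finite mean and sufficiently smooth positive densities, we find all determining selections of these moments: the reciprocals of the selected orders must have an infinite sum for each of the two measures. The results yield consistent selection among finitely many compact model families without an identification assumption, once the dimension is large enough, and a bound on the Value-at-Risk error that does not depend on the number of assets.

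**Keywords** Factor Copula Model; Moment Selection; Identification; Exchangeability; Value-at-Risk

**JEL Classification** C14; C38; C52; C58

## 1 Introduction

The risk of a large portfolio depends on the joint behavior of many assets. Factor copulas describe this behavior through a few latent variables and leave the marginal distributions free. Oh & Patton (2017) study the linear version, in which a common factor and an idiosyncratic term are added, and Krupskii & Joe (2013) study general conditional independence models. Because the linear model rarely has a closed-form likelihood, Oh & Patton (2013) estimate it by matching Spearman's rho and quantile dependence.

Duan, Manner & Wied (2019) adapt the criterion of Andrews & Lu (2001) to select a factor copula together with its moments. Their consistency result assumes that the moments single out the true model. They point out that a wrong model may satisfy the same moment conditions, and they ask which moments are useful for selection. The question matters beyond the list of candidates. If the data come from outside that list, a model may pass the specification test and still misstate portfolio risk.

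The main contribution of this paper is an answer for equi-dependence models. For each $k$, integrate the $k$-variate copula over the unit cube and along the diagonal. Up to normalization, the two integrals are Spearman's rho and Spearman's footrule of order $k$. We compare copulas of infinite exchangeable sequences and prove three statements.

1. A linear factor copula whose factor or idiosyncratic term has a finite mean is the only such copula with its rhos and footrules. The competitor may be nonlinear and may have infinitely many factors.
2. Linearity is necessary. A smooth factor copula with full conditional support and one increasing factor shares all its rhos and footrules with another copula, unless it is a linear one-factor copula.
3. For linear models with a finite mean and sufficiently smooth positive densities, the rhos of orders $k\in A$ and the footrules of orders $k\in B$ determine the copula if and only if $\sum_{k\in A}1/k=\sum_{k\in B}1/k=\infty$.

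The third statement covers all six specifications of Duan et al. (2019). It implies that no finite set of these moments excludes every exchangeable alternative. A finite set does separate finitely many compact model families, and it controls the Value-at-Risk (VaR) up to an error that vanishes as the order grows.

Section 2 defines the models and Section 3 the dependence measures. Section 4 reviews earlier work and states the main theorems. Section 5 applies them to selection and to the VaR, and Section 6 concludes. The proofs are in the appendix.

## 2 Factor Copula Models

An *exchangeable copula* $C$ is the law of an infinite exchangeable sequence $U_1,U_2,\dots$ with uniform margins on $(0,1)$. We write $C_k$ for the distribution function of $(U_1,\dots,U_k)$. By de Finetti's theorem (Aldous 1985), the sequence can be represented as

$$U_i=Q(V_i),\qquad i=1,2,\dots, \tag{1}$$

where the $V_i$ are iid uniform and $Q$ is a random quantile function independent of them. The copula and the law of $Q$ determine each other. Thus (1) contains every equi-dependence model with conditionally independent assets, whatever the number of factors.

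**Definition 1** *A linear factor copula is the law of $U_i=G(X_i)$, $i\ge1$, where*

$$X_i=Z+\epsilon_i, \tag{2}$$

*the $\epsilon_i$ are iid with a continuous distribution function and independent of $Z$, and $G$ is the distribution function of $X_i$.*

The common loading is absorbed into $Z$. We use two conditions on (2).

**Assumption 1** $E|Z|<\infty$ *or* $E|\epsilon_1|<\infty$.

**Assumption 2** *$Z$ has a positive continuous density on $\mathbb R$, and $\epsilon_1$ has a positive density on $\mathbb R$ with bounded derivatives of all orders.*

With a nonzero loading, both assumptions hold for the *n-n*, *t-n*, *t-t*, *skewn-n*, *skewt-n* and *skewt-t* models of Duan et al. (2019). Assumption 1 also covers the Archimedean frailty copulas of Marshall & Olkin (1988), for which $\epsilon_i$ has a Gumbel distribution.

Our converse concerns the following nonlinear models.

**Definition 2** *An exchangeable copula is regular if it is the law of $U_i=Q(\xi,V_i)$, where*

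*(i) the factor vector $\xi$ is independent of the $V_i$ and has a positive continuous density on a product of open intervals $\Xi\subset\mathbb R^d$, $d\ge1$;*

*(ii) $Q$ is infinitely differentiable on $\Xi\times(0,1)$, with $\partial Q/\partial v>0$ and $\partial Q/\partial\xi_1>0$;*

*(iii) each $Q(\xi,\cdot)$ maps $(0,1)$ onto $(0,1)$.*

The first factor raises all conditional quantiles, as a market factor does. No monotonicity is imposed on the other factors.

## 3 Dependence Measures

### 3.1 Spearman's Rho and Footrule

For $k\ge2$, define

$$\rho_k=\int_{[0,1]^k}C_k(\boldsymbol u)\,d\boldsymbol u,\qquad \varphi_k=\int_0^1C_k(q,\dots,q)\,dq. \tag{3}$$

These are affine transformations of the multivariate Spearman's rho (Schmid & Schmidt 2007) and the multivariate Spearman's footrule (Úbeda-Flores 2005). At order two they are functions of the usual moments, Spearman's $\rho_S$ and the quantile dependence $\lambda_q$:

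$$\rho_2=\frac{\rho_S+3}{12},\qquad \varphi_2=\int_0^{1/2}q\lambda_q\,dq+\int_{1/2}^1\{2q-1+(1-q)\lambda_q\}\,dq.$$

To interpret the higher orders, put

$$R=\int_0^1Q(v)\,dv,\qquad \bar Q(v)=E\,Q(v).$$

In a large cross-section, $R$ is the average of the $U_i$ on one day, and $\bar Q$ is the cross-sectional quantile function averaged over days. By (1),

$$\rho_k=E\prod_{i\le k}(1-U_i)=E(1-R)^k,\qquad \varphi_k=1-E\max_{i\le k}U_i=\int_0^1kv^{k-1}\{1-\bar Q(v)\}\,dv. \tag{4}$$

Hence both are moment sequences of probability measures on $[0,1]$. The first measure is the law of $1-R$. The second has a distribution function equal to $\bar Q$ almost everywhere.

### 3.2 Estimation

Let $\hat U_{it}$, $i\le N$, $t\le T$, be the estimated probability integral transforms. For $k\le N$, average over all sets $I$ of $k$ assets:

$$\hat\rho_k=\frac1{T\binom Nk}\sum_{t=1}^T\sum_{|I|=k}\prod_{i\in I}(1-\hat U_{it}),\qquad \hat\varphi_k=1-\frac1{T\binom Nk}\sum_{t=1}^T\sum_{|I|=k}\max_{i\in I}\hat U_{it}. \tag{5}$$

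The subsets need not be enumerated. The first inner sum is an elementary symmetric polynomial. The second equals $\sum_{j\ge k}\binom{j-1}{k-1}\hat U_{(j)t}$, where $\hat U_{(j)t}$ is the $j$-th smallest value on day $t$. By (4), the model values are integrals whose dimension does not grow with $k$.

## 4 Determining Sets of Moments

### 4.1 Existing Approaches

Oh & Patton (2013) and Duan et al. (2019) assume identification by the chosen moments. Nonparametric results for latent factors, such as Kotlarski (1967) and, with unknown transformations, Freyberger (2018), address a different problem. They start from a whole joint distribution and compare models of the same form. We start from two sequences of numbers and allow every exchangeable copula as a competitor.

The closest results come from two other fields. In tomography, Fishburn et al. (1990) show that a set $\{\sum_jf_j(x_j)\ge0\}$ with bounded $f_j$ is determined by its projections on the axes. Kemperman (1991) shows that the converse fails in general. In martingale transport, the pair $(R,U_1)$ generated by (2) is known as a $q$-Bass martingale, where $q$ is the law of $\epsilon_1$. Under second-moment and regularity conditions, Tschiderer (2024, Theorem 1.5) shows that it uniquely maximizes an average covariance with $q$ among martingales with the same margins. Acciaio & Marini (2026) study the existence of such martingales.

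The uniqueness step in Theorem 1 is the rearrangement argument behind these results, with a truncation that removes the moment condition on one of the two latent variables. Formula (4) connects that argument to rank correlations. Theorem 2 needs a different method, because exchanging pieces of a set, as one does in tomography, destroys the monotonicity of $Q$. We are not aware of an earlier result of either kind for rank moments.

### 4.2 A Characterization

**Definition 3** *Let $A,B\subset\{2,3,\dots\}$. The selection $(A,B)$ determines an exchangeable copula if no other exchangeable copula has the same $\rho_k$ for all $k\in A$ and the same $\varphi_k$ for all $k\in B$.*

The relevant condition on a selection is

$$\sum_{k\in A}\frac1k=\infty\quad\text{and}\quad\sum_{k\in B}\frac1k=\infty. \tag{6}$$

**Theorem 1** *A linear factor copula that satisfies Assumption 1 is determined by every selection that satisfies (6).*

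In particular, the law of the cross-sectional average and the average cross-sectional quantile function fix the copula in every dimension. The next theorem shows that neither linearity nor (6) can be omitted.

**Theorem 2** *(a) A regular copula that is not a linear factor copula is not determined by any selection, including $A=B=\{2,3,\dots\}$.*

*(b) A linear factor copula that satisfies Assumption 2 is not determined by any selection that violates (6).*

Theorems 1 and 2(b) combine into a complete answer for the linear model.

**Corollary 1** *Under Assumptions 1 and 2, a selection determines a linear factor copula if and only if it satisfies (6).*

For example, the even orders suffice and the perfect squares do not. Any finite number of moments can be discarded, but neither of the two sequences can.

To illustrate Theorem 2(a), consider the Student $t$ copula with a common positive correlation. It is generated by $X_i=\xi_2(\xi_1+\epsilon_i)$ with normal $\xi_1$ and $\epsilon_i$ and a random scale $\xi_2$, so it is regular. Its conditional quantile functions cross for different values of $\xi_2$, whereas those of (2) are ordered. It is therefore not linear, and its rhos and footrules do not determine it. The Gaussian and the *t-t* factor copulas are determined by theirs.

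Theorem 1 extends to block equi-dependence with any number of factors.

**Corollary 2** *Let $X_{gi}=Z_g+\epsilon_{gi}$ for blocks $g=1,\dots,m$ and $i\ge1$, where $(Z_1,\dots,Z_m)$ has an arbitrary joint law. Let the $\epsilon_{gi}$ be independent of each other and of the factors, and let each block satisfy Definition 1 and Assumption 1. Among all arrays with uniform margins whose law is invariant under permutations within blocks, the copula is determined by the footrules of each block and the mixed rhos*

$$E\prod_{g\le m}\prod_{i\le k_g}(1-U_{gi}),\qquad k_1,\dots,k_m\ge0.$$

## 5 Implications

### 5.1 Model and Moment Selection

**Assumption 3** *The vectors $(U_{1t},\dots,U_{Nt})$, $t\le T$, are iid draws from $C_N$ for a fixed exchangeable copula $C$. The dimension $N$ may depend on $T$. Moreover, $\hat U_{it}\in[0,1]$ and $(NT)^{-1}\sum_{i,t}|\hat U_{it}-U_{it}|=O_p(T^{-1/2})$.*

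For iid observations with unknown continuous margins, the empirical distribution functions give $E(\hat U_{it}-U_{it})^2\le2/T$, so the last condition holds for every $N$. For filtered returns it is a condition on the first estimation stage.

**Assumption 4** *There are finitely many candidate families $b$, each with $p_b$ parameters and a compact parameter set $\Theta_b$. Every $\theta\in\Theta_b$ gives a linear factor copula that satisfies Assumption 1. The laws of $Z$ and $\epsilon_1$ are weakly continuous in $\theta$.*

Collect $\rho_k$ and $\varphi_k$, $2\le k\le K$, in a vector $\boldsymbol m$. For a subset $c$ of its coordinates with $|c|>p_b$, put

$$J_T(b,c)=T\min_{\theta\in\Theta_b}\sum_{j\in c}\{\hat m_j-m_j(\theta)\}^2,\qquad MSC_T(b,c)=J_T(b,c)-(|c|-p_b)\kappa_T,$$

where $\kappa_T\to\infty$ and $\kappa_T=o(T)$. This is the criterion of Duan et al. (2019) with identity weights and exact model moments.

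**Proposition 1** *Under Assumptions 3 and 4 there is a finite $K_0$, depending on $C$ and the candidates, such that the following holds for every fixed $K\ge K_0$ and $N\ge K$.*

*(i) If family $b$ does not contain $C$ and $c$ contains all moments, then $J_T(b,c)/T$ converges in probability to a positive constant.*

*(ii) If some family contains $C$, then with probability tending to one every minimizer of $MSC_T$ uses all moments and a family with the fewest parameters among those containing $C$.*

No identification condition is assumed. In part (i), the true copula need not be a linear factor copula.

### 5.2 Value-at-Risk

Let the assets have a common integrable quantile function $y$. Consider portfolio returns $\sum_{i\le N}a_iy(U_i)$ with $\sum_i|a_i|\le1$, and let $\mathrm{VaR}_\alpha$ denote their $\alpha$-quantile.

**Proposition 2** *Let $C^0$ be a linear factor copula with $Z,\epsilon_1\in L^p$ for some $1<p\le\infty$, and let $\epsilon_1$ have a density bounded by $L$. Let $C$ be any exchangeable copula with the same $\rho_k$ and $\varphi_k$ for $2\le k\le K$. Then the two sequences can be coupled so that, for every $i$,*

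$$E(U_i-U_i^0)^2\le\delta_K^2:=c_0L\,(\|Z\|_p+\|\epsilon_1\|_p)\,K^{-(1-1/p)},$$

*where $c_0$ is an absolute constant. Define $s_K\ge0$ by $s_K^2=\inf_g\{\mathrm{Lip}(g)\,\delta_K+2\|y-g\|_1\}$, the infimum being over Lipschitz functions on $[0,1]$. Then $s_K\to0$ as $K\to\infty$, and for all $N$, all such weights and $s_K<\alpha<1-s_K$,*

$$\mathrm{VaR}^0_{\alpha-s_K}-s_K\le \mathrm{VaR}_\alpha\le \mathrm{VaR}^0_{\alpha+s_K}+s_K.$$

The portfolio may contain many more than $K$ assets.

## 6 Conclusions

Under a first-moment condition, the multivariate rhos and footrules distinguish an equi-dependence linear factor copula from every other exchangeable copula. No regular copula outside the linear class has this property. For the specifications of Duan et al. (2019), condition (6) describes exactly which selections of these moments suffice.

Several questions remain open. Theorem 1 does not cover models in which neither latent variable has a mean, or models with a separate loading for each asset. The order $K_0$ in Proposition 1 is not explicit, so the proposition gives no guarantee for a prescribed small dimension such as $N=5$. We also do not claim that the rate in Proposition 2 is optimal.

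## A Proofs

### A.1 Proof of Theorem 1

**Proof** We first couple the linear factor copula $C^0$ with an arbitrary exchangeable copula $C$. Quantities belonging to $C^0$ carry the superscript $0$. Let $z$, $e$, $x$ and $r$ be the quantile functions of $Z$, $\epsilon_1$, $Z+\epsilon_1$ and $R$.

After enlarging the probability space in (1), there is a uniform variable $W$ such that $R=r(W)$ almost surely and $(Q,W)$ is independent of the $V_i$. Put

$$X_i=z(W)+e(V_i),\qquad U_i^0=G(X_i),\qquad U_i=Q(V_i).$$

These sequences have copulas $C^0$ and $C$. The function $r^0(w)=\int_0^1G(z(w)+e(v))\,dv$ is nondecreasing, so it is almost everywhere the quantile function of $R^0$. Dropping the index $i$,

$$E[U^0-U\mid W]=r^0(W)-r(W),\qquad E[U^0-U\mid V]=\bar Q^0(V)-\bar Q(V). \tag{A.1}$$

For $u\in(0,1)$, let $\Delta(u)=\mathbf 1\{u<U^0\}-\mathbf 1\{u<U\}$. Then $\int\Delta\,du=U^0-U$ and $\int|\Delta|\,du=|U^0-U|$. Since both variables are uniform, $E\Delta(u)=0$.

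Continuity of $G$ gives $G(x(u))=u$. For each $u$ we have $U^0\ne u$ almost surely. In that event $X-x(u)$ is nonzero and has the sign of $U^0-u$, and so has $\Delta(u)$ unless it vanishes. Hence, almost surely,

$$\Delta(u)\{X-x(u)\}=|\Delta(u)|\,|X-x(u)|. \tag{A.2}$$

Now suppose that the moments selected by $(A,B)$ agree. Müntz's theorem states that the span of $1$ and $v^k$, $k\in A$, is dense in $C[0,1]$ if $\sum_{k\in A}1/k=\infty$. Thus (4) and (6) give $r=r^0$ and $\bar Q=\bar Q^0$ almost everywhere, and both expressions in (A.1) vanish.

Assume $E|\epsilon_1|<\infty$, and let $[\cdot]_n$ denote truncation to $[-n,n]$. Then

$$E\int_0^1\Delta(u)\big\{[z(W)]_n-[x(u)]_n+e(V)\big\}\,du=0,$$

because each of the three terms is integrable and has integral zero. Truncation is nondecreasing and 1-Lipschitz. The expression in braces therefore equals $\vartheta\{X-x(u)\}+(1-\vartheta)e(V)$ for some random $\vartheta\in[0,1]$. By (A.2), the integrand is at least $-|e(V)|$ and converges to $|\Delta(u)||X-x(u)|$. Fatou's lemma gives

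$$E\int_0^1|\Delta(u)|\,|X-x(u)|\,du\le0.$$

Thus $\Delta=0$ almost everywhere, so $U_i=U_i^0$ almost surely for every $i$, and $C=C^0$. If instead $E|Z|<\infty$, exchange the roles of $z(W)$ and $e(V)$. ■

### A.2 Proof of Theorem 2

The proof perturbs the conditional quantile functions with a random sign. This preserves $R$ and $\bar Q$, but it changes the margin at second order. We restore the margin by changing the conditional distribution functions, which in turn disturbs $\bar Q$. The disturbance is smooth. We correct it without changing the margin at first order, and a fixed point then makes all constraints hold exactly.

Throughout, "smooth" means infinitely differentiable. Part (b) needs a lemma.

**Lemma A.1** *Let $\mathcal E$ be a set of nonnegative integers with $\sum_{n\in\mathcal E,\,n\ge1}1/n<\infty$. Let $g$ be continuous on $(0,1)$ and unbounded near $0$. Then there is a point of $(0,1)$ each of whose neighborhoods supports a smooth function $\sigma$ with $\int\sigma(v)v^n\,dv=0$ for all $n\in\mathcal E$ and $\int\sigma g\ne0$.*

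**Proof** Suppose not. Then every point lies in an open interval $I$ such that each $\sigma\in C_c^\infty(I)$ orthogonal to these powers is orthogonal to $g$. Let $[a_1,a_2]\subset I$ contain the point in its interior, and let $\mu$ be a signed measure on $[a_1,a_2]$ that annihilates the powers.

Take a smooth probability density $\psi$ concentrated near $1$. The image of $\mu(dv)\psi(s)\,ds$ under $(v,s)\mapsto vs$ has a smooth density, is supported in $I$, and annihilates the powers. It therefore annihilates $g$. Letting $\psi$ concentrate at $1$ gives $\int g\,d\mu=0$. By the Hahn–Banach theorem, $g$ lies in the uniform closure of the span of the powers on $[a_1,a_2]$.

By the Clarkson–Erdős–Schwartz theorem (Clarkson & Erdős 1943, Borwein & Erdélyi 1997), every function in this closure agrees on $[a_1,a_2)$ with a function holomorphic in the disc $|v|<a_2$. So $g$ is real analytic on $(0,1)$. By the identity theorem it agrees with that holomorphic function on all of $(0,a_2)$. It is then bounded near $0$, a contradiction. ■

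**Proof of Theorem 2** We treat three cases together: case (a), case (b1) with $\sum_{k\in B}1/k<\infty$, and case (b2) with $\sum_{k\in A}1/k<\infty$.

Under Assumption 2, both $G$ and the conditional mean $a\mapsto EG(a+\epsilon_1)$ are smooth increasing diffeomorphisms from $\mathbb R$ onto $(0,1)$. In part (b) we use the conditional mean as the factor, $\xi=R$, and write $Z=z(\xi)$. The copula is then regular with $d=1$ and $\Xi=(0,1)$, and

$$x(Q(\xi,v))=z(\xi)+e(v),\qquad x=G^{-1}. \tag{A.3}$$

The quantile function $e$ of $\epsilon_1$ is unbounded near $0$, and $z$ is unbounded near $1$.

In all cases let $H(\xi,\cdot)$ be the inverse of $Q(\xi,\cdot)$, and put $\xi'=(\xi_2,\dots,\xi_d)$. If $d=1$, omit $\xi'$ and the integrals over it. The map $(\xi,v)\mapsto(v,u,\xi')$ with $u=Q(\xi,v)$ is a diffeomorphism onto an open set $D$. On $D$ write $\xi_1=w(v,u,\xi')$, and let $S(v,u,\xi')>0$ be the slope $\partial Q/\partial v$. Derivatives of functions on $D$ refer to the coordinates $(v,u,\xi')$. Implicit differentiation gives $w_u>0$ and $w_v=-Sw_u$.

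*Step 1: A base point.* In case (a), we claim that at some point of $D$,

$$\partial_{\xi_j}\log S\ne0\ \text{ for some }j\ge2,\qquad\text{or}\qquad\partial_u\partial_v\log S\ne0. \tag{A.4}$$

For $d=1$ this is the classical additivity criterion of web geometry (Blaschke & Bol 1938).

Suppose that (A.4) fails everywhere. The sections of $D$ at fixed $u$ and at fixed $v$ are the images of $\Xi$ under $\xi\mapsto(H(\xi,u),\xi')$ and $\xi\mapsto(Q(\xi,v),\xi')$. They are therefore nonempty and connected. Hence $\partial_u\log S$ depends only on $u$, and there is a smooth function $x$ on $(0,1)$ with $x'>0$ and $(\log x')'=-\partial_u\log S$. The product $Sx'(u)$ then depends only on $v$; call it $e'(v)$. It follows that $x(Q(\xi,v))-e(v)$ does not depend on $v$. The copula is thus linear, contrary to the hypothesis.

Choose a base point $(\xi^0,v_0)$ as follows, and put $u_0=Q(\xi^0,v_0)$.

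- In case (a), choose it so that (A.4) holds.
- In case (b1), take $v_0$ from Lemma A.1 with $g=e$ and exponents $k-1$, $k\in B\cup\{1\}$. Take any $\xi^0$.
- In case (b2), take $1-\xi^0$ from Lemma A.1 with $g=z(1-\cdot)$ and exponents $k-1$, $k\in A\cup\{1\}$. Take any $v_0$.

Take an open box $I\times J\times O$ around the base point with compact closure in $D$. In case (a), make it so small that the relevant derivative in (A.4) has no zero on its closure. Let $I_0\subset I$ be a compact interval with $v_0$ in its interior. After shrinking $J$, there is a compact box $\Xi_1\subset\Xi$ with $\xi^0$ in its interior such that

$$H(\Xi_1\times\bar J)\subset I_0. \tag{A.5}$$

Fix $\psi\in C_c^\infty(J\times O)$ with integral one. Let $\mathcal G$ be the space of smooth functions supported in $I_0$ with integral zero. For $\gamma\in\mathcal G$, define $\ell(\gamma)=0$ in case (a) and $\ell(\gamma)=\int\gamma e\,dv$ in part (b).

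*Step 2: Changing $\bar Q$ without changing the margin at first order.* We construct a linear map $\mathcal L$ on $\{\gamma\in\mathcal G:\ell(\gamma)=0\}$ with the following properties. The function $\zeta=\mathcal L\gamma$ of $(\xi,v)$ is smooth, is supported in the box, has $\|\zeta\|_{C^4}=O(\|\gamma\|_{C^5})$, and satisfies

$$\int\zeta\,dv=0,\qquad\int\zeta\,d\xi=\gamma(v),\qquad\int\zeta(\xi,H(\xi,u))H_u(\xi,u)\,d\xi=0. \tag{A.6}$$

Put $\Gamma(v)=\int_0^v\gamma$, which is supported in $I_0$. It suffices to find a smooth function $\pi$ with compact support in the box such that

$$\iint\pi\,du\,d\xi'=\Gamma(v),\qquad\iint\pi S\,dv\,d\xi'=0. \tag{A.7}$$

Indeed, regard $\eta=\pi/w_u$ as a function of $(\xi,v)$. Changing variables from $\xi_1$ to $u$ in the first integral and to $v$ in the second gives

$$\int\eta(\xi,v)\,d\xi=\Gamma(v),\qquad\int\eta(\xi,H(\xi,u))\,d\xi=0.$$

Let $\zeta$ be the derivative of $\eta$ in $v$ at fixed $\xi$. The first identity in (A.6) holds because $\eta$ has compact support. The other two follow by differentiating the last display.

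If the first alternative in (A.4) holds, put

$$\omega=\frac{\psi}{\partial_{\xi_j}\log S},\qquad\pi=S^{-1}\partial_{\xi_j}(\Gamma S\omega)=\partial_{\xi_j}(\Gamma\omega)+\Gamma\psi.$$

Both identities in (A.7) follow by integrating in $\xi_j$. If the second alternative holds, put

$$\omega=-\partial_u\Big(\frac{\psi}{\partial_u\partial_v\log S}\Big),\qquad\pi=S^{-1}\partial_v(\Gamma S\omega)=\partial_v(\Gamma\omega)+\Gamma\omega\,\partial_v\log S.$$

Here $\int\omega\,du=0$, and integration by parts gives $\iint\omega\,\partial_v\log S\,du\,d\xi'=1$. This proves the first identity. The second holds because $\pi S$ is the $v$-derivative of a compactly supported function.

In part (b), put $\pi=\Gamma\psi$. By (A.3), $S=e'(v)/x'(u)$, so $\int\pi S\,dv=-\ell(\gamma)\psi/x'=0$. In each case the norm bound is immediate from the formula.

*Step 3: Changing the margin.* Fix a smooth function $\chi$ with integral one, supported in the interior of $\Xi_1$. For small $t>0$, let

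$$\mathcal H_t=\Big\{h\in C^1(\mathbb R):\ \operatorname{supp}h\subset\bar J,\ \int h=0,\ \|h\|_{C^1}\le t\Big\}.$$

The constants in the $O(\cdot)$ terms below do not depend on $t$ or $h$.

For $h\in\mathcal H_t$, the function $H(\xi,u)+\chi(\xi)h(u)$ is a strictly increasing distribution function in $u$ with the same mean as $H(\xi,\cdot)$. Let $Q^h(\xi,\cdot)$ be its inverse. Then

$$\gamma_h(v):=\int(Q^h-Q)\,d\xi=\int_J\Omega(v,u,h(u))\,du,$$

where

$$\Omega(v,u,s)=\int_{\Xi_1}\big[\mathbf 1\{H(\xi,u)+s\chi(\xi)<v\}-\mathbf 1\{H(\xi,u)<v\}\big]\,d\xi.$$

Integrating against a test function of $v$ shows that $\Omega(v,u,s)=-\int_0^sg(v,u,\tilde s)\,d\tilde s$. Here $g(\cdot,u,s)$ is the density of the image of $\chi\,d\xi$ under $\xi\mapsto H(\xi,u)+s\chi(\xi)$. For $u\in\bar J$ and small $|s|$, this map has a strictly negative $\xi_1$-derivative on $\Xi_1$. A change of variables in $\xi_1$ therefore shows that $g$, and hence $\Omega$, is smooth in all arguments.

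Thus $\gamma_h$ is smooth even though $h$ is only $C^1$. It is supported in $I_0$ by (A.5), and its integral is zero because the means are unchanged. So $\gamma_h\in\mathcal G$, $\gamma_0=0$, and

$$\|\gamma_h-\gamma_{\tilde h}\|_{C^5}=O(\|h-\tilde h\|_\infty). \tag{A.8}$$

*Step 4: Meeting the constraint $\ell=0$.* For small $|s|$ we define quantile functions $\tilde Q^s(\xi,\cdot)$ and functions $\gamma_s^*\in\mathcal G$. In case (a), put $\tilde Q^s=Q$ and $\gamma^*_s=0$.

In case (b1), the choice of $v_0$ provides $\sigma\in\mathcal G$ with $\ell(\sigma)\ne0$ and $\int\sigma v^{k-1}dv=0$ for $k\in B$. Put $\tilde Q^s=Q$ and $\gamma_s^*=s\sigma$.

In case (b2), the choice of $\xi^0$ provides a smooth $\sigma$, supported in the interior of $\Xi_1$, with

$$\int\sigma(\xi)(1-\xi)^{k-1}d\xi=0\quad(k\in A\cup\{1\}),\qquad\int\sigma z\,d\xi\ne0. \tag{A.9}$$

Let $\tau_s$ be the inverse of $\xi\mapsto\xi+s\sigma(\xi)$. It maps Lebesgue measure to the measure with density $1+s\sigma'$. The displacement $a_s(\xi)=\tau_s(\xi)-\xi$ is supported in $\Xi_1$, and $\int a_s\,d\xi=-s\int\sigma=0$. Let $\tilde Q^s(\xi,\cdot)$ be the inverse of the distribution function $H(\xi,u)-a_s(\xi)\psi(u)$, whose mean is $\tau_s(\xi)$.

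Put $\gamma_s^*=\int(\tilde Q^s-Q)\,d\xi$. This function is smooth in $(s,v)$ and belongs to $\mathcal G$ by (A.5). At $s=0$ we have $\partial_s\tilde Q^s=-\sigma(\xi)\psi(Q)Q_v$. By (A.3) and (A.9),

$$\frac{d}{ds}\ell(\gamma_s^*)\Big|_{s=0}=-\iint\sigma(\xi)\psi(u)\{x(u)-z(\xi)\}\,du\,d\xi=\int\sigma z\,d\xi\ne0.$$

In both cases of part (b), the inverse function theorem and (A.8) give a continuous function $s(h)=O(t)$ on $\mathcal H_t$ with $\ell(\gamma_h+\gamma^*_{s(h)})=0$. In case (a) take $s(h)=0$. In all cases we can now define

$$\zeta_h=-\mathcal L\big(\gamma_h+\gamma^*_{s(h)}\big).$$

This function is smooth, has $C^4$ norm $O(t)$, and depends continuously on $h$ in that norm.

*Step 5: A fixed point.* Let $\psi_0(\xi,v)$ be smooth, supported in the box, and nonzero at the base point. Put

$$\zeta_*=\frac{\partial}{\partial v}\big\{(v-v_0)_+^6\,\psi_0(\xi,v)\big\},\qquad\zeta^\pm=\zeta_h\pm t\zeta_*.$$

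The function $\zeta_*$ is $C^4$, but $\zeta_*(\xi,\cdot)$ is not $C^5$ for $\xi$ near $\xi^0$. For small $t$, the functions $Q+\zeta^\pm$ are strictly increasing in $v$ and have the same means as $Q$. Their inverses $H^\pm$ agree with $H$ for $u\notin J$. Hence

$$M_h(u)=\int\Big\{\tfrac12H^+(\xi,u)+\tfrac12H^-(\xi,u)-H(\xi,u)\Big\}\,d\xi$$

is supported in $\bar J$ and has integral zero.

To bound $M_h$, let $\zeta$ be $\zeta^+$ or $\zeta^-$. For $0\le\vartheta\le1$, let $v_\vartheta(\xi,\cdot)$ be the inverse of $Q+\vartheta\zeta$, and put $P=Q_v+\vartheta\zeta_v$. Implicit differentiation gives

$$\partial_\vartheta v_\vartheta=-\frac\zeta P,\qquad\partial_\vartheta^2v_\vartheta=\frac{2\zeta\zeta_v}{P^2}-\frac{\zeta^2(Q_{vv}+\vartheta\zeta_{vv})}{P^3},$$

with the right-hand sides evaluated at $v_\vartheta$. Differentiation in $u$ acts on these expressions as $P^{-1}\partial_v$, and $P$ is bounded away from zero on the box. So $\partial^2_\vartheta v_\vartheta$ and its first two $u$-derivatives are $O(\|\zeta\|_{C^4}^2)=O(t^2)$.

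Expand $H^\pm-H=v_1-v_0$ by Taylor's formula. The linear terms in $\pm t\zeta_*$ cancel, and the linear term in $\zeta_h$ integrates to zero by (A.6). Therefore

$$\|M_h\|_{C^2}=O(t^2).$$

For small $t$, the map $h\mapsto-M_h$ thus sends the closed convex set $\mathcal H_t$ into itself. Its image is relatively compact in $C^1$ by the Arzelà–Ascoli theorem. The map is continuous into the supremum norm, and by this compactness it is continuous into $C^1$. Schauder's fixed point theorem gives $h\in\mathcal H_t$ with $h+M_h=0$. Put $s=s(h)$.

*Step 6: The competing copula.* Let $\Xi_2\subset\Xi$ be a compact box outside which none of the quantile functions has been changed. Choose $\delta>0$ such that the density of $\xi$ is at least $3\delta$ on $\Xi_2$. From the law of $Q(\xi,\cdot)$, remove the part corresponding to $3\delta\,d\xi$ on $\Xi_2$. Replace it by

$$Q^h,\qquad Q+\zeta^+,\qquad Q+\zeta^-,\qquad\tilde Q^s,$$

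with weights $\delta\,d\xi$, $\tfrac\delta2\,d\xi$, $\tfrac\delta2\,d\xi$ and $\delta\,d\xi$ on $\Xi_2$. By (1), this defines an exchangeable sequence. We check its margin and its moments.

- The marginal distribution function changes by $\delta(h+M_h)=0$. In case (b2), $\tilde Q^s$ contributes nothing because $\int a_s\,d\xi=0$. The margins are therefore uniform.
- By (A.6), $\bar Q$ is unchanged in cases (a) and (b2). In case (b1) it changes by $-\delta s\sigma$, which by (4) leaves $\varphi_k$ unchanged for $k\in B$.
- The law of $R$ is unchanged in cases (a) and (b1). In case (b2) its density changes by $\delta s\sigma'$. Integration by parts and (A.9) show that $\rho_k$ is unchanged for $k\in A$.

The new copula thus has all the selected moments of the original one. With positive probability its conditional quantile function is not smooth, whereas the original one always is. Since the copula determines the law of the conditional quantile function, the two copulas differ. ■

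### A.3 Proof of Corollary 2

**Proof** By de Finetti's theorem for partially exchangeable arrays (Aldous 1985), a competitor has random quantile functions $Q_1,\dots,Q_m$ given which all coordinates are independent, with quantile function $Q_g$ in block $g$. By Theorem 1, each $Q_g$ has the same law as in the model.

The model's quantile functions in one block are pointwise ordered, so two of them with the same mean coincide almost everywhere. Hence $Q_g$ is almost surely the same function of its mean $R_g$ under the model and under the competitor. The mixed rhos equal $E\prod_g(1-R_g)^{k_g}$ and determine the law of the bounded vector $(R_1,\dots,R_m)$. The joint laws of $(Q_1,\dots,Q_m)$ therefore agree. ■

### A.4 Proof of Proposition 1

**Proof** With $U_{it}$ in place of $\hat U_{it}$, each statistic in (5) is an unbiased average of $T$ iid variables in $[0,1]$. The replacement changes it by at most $k(NT)^{-1}\sum_{i,t}|\hat U_{it}-U_{it}|$. Hence $\hat{\boldsymbol m}-\boldsymbol m=O_p(T^{-1/2})$ for fixed $K$. Each model moment is continuous in $\theta$, because weak convergence to a law with continuous margins implies convergence of the copulas.

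Let $\bar p=\max_bp_b$, and let $\theta$ belong to a family that does not contain $C$. If only finitely many of its moments differed from those of $C$, the remaining ones would satisfy (6), contradicting Theorem 1. We can therefore choose $\bar p+1$ moments that differ, and their discrepancies stay bounded away from zero in a neighborhood of $\theta$.

By compactness there are $K_0$ and $a>0$ such that every parameter of every such family misses at least $\bar p+1$ moments of order at most $K_0$ by at least $a$. This proves (i). Enlarge $K_0$ so that $2(K_0-1)>\bar p$.

For (ii), let $n=2(K-1)$, and let $p^0$ be the smallest number of parameters of a family containing $C$. With that family and all moments, the criterion equals $O_p(1)-(n-p^0)\kappa_T$. A pair with $|c|-p_b<n-p^0$ has criterion at least $-(n-p^0-1)\kappa_T$, so it loses with probability tending to one.

Now let $|c|-p_b\ge n-p^0$. If $b$ does not contain $C$, then $c$ omits at most $\bar p$ moments. Hence $J_T(b,c)/T\ge a^2-o_p(1)$, and the pair loses because $\kappa_T=o(T)$. If $b$ contains $C$, then $p_b\ge p^0$, which forces $p_b=p^0$ and $|c|=n$. There are finitely many pairs, so (ii) follows. ■

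### A.5 Proof of Proposition 2

**Proof** Use the coupling and the notation of Section A.1. Since $G$ is $L$-Lipschitz, $|X-x(u)|\ge|U^0-u|/L$. All terms are now integrable, so (A.1), (A.2) and $E\Delta(u)=0$ give

$$\frac{E(U^0-U)^2}{2L}\le E\int_0^1\Delta(u)\{X-x(u)\}\,du=\int_0^1z\,(r^0-r)+\int_0^1e\,(\bar Q^0-\bar Q).$$

Both differences are bounded by one in absolute value. By Hölder's inequality, the right-hand side is at most

$$\|Z\|_p\|r^0-r\|_1^{1-1/p}+\|\epsilon_1\|_p\|\bar Q^0-\bar Q\|_1^{1-1/p}.$$

By (4), each $L^1$ norm is the Wasserstein distance between two probability measures on $[0,1]$ with equal moments up to order $K$. Their first moments equal $1/2$ automatically. By Jackson's theorem, every 1-Lipschitz function on $[0,1]$ is uniformly within an absolute constant times $1/K$ of a polynomial of degree $K$. Kantorovich duality then bounds both distances by an absolute constant times $1/K$, as in Kong & Valiant (2017). This proves the first claim.

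For Lipschitz $g$, uniformity of the margins gives $E|y(U_i)-y(U_i^0)|\le\mathrm{Lip}(g)\,\delta_K+2\|y-g\|_1$. Lipschitz functions are dense in $L^1$, so $s_K\to0$. The two portfolio returns differ by at most $s_K^2$ in $L^1$. By Markov's inequality they differ by more than $s_K$ with probability at most $s_K$, which gives the two quantile inequalities. ■
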